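\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}

\begin{document}

\title{Daubechies' theorem for rational dilations:\\ orthonormal RADWT dictionaries with compact support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every rational dilation $q/p>1$, every $N\ge1$ and every $\varepsilon\in(0,1)$, an exactly orthonormal two-band filter bank is shown to exist with filters of length $O(N+\log(1/\varepsilon))$, the constant depending on $p$ and $q$. Its iteration generates an orthonormal basis of $L^2(\R)$ made of compactly supported $C^N$ functions with $N$ vanishing moments. Up to $\varepsilon$, their spectra lie in bands whose edges have ratio $(q/p)^2$, so the Q-factor is tunable. For a non-integer dilation the scaling functions cannot be exact translates of one another. Here they are translates up to $\varepsilon$, and a length of order $\log(1/\varepsilon)$ is proved necessary for this. The rational-dilation wavelet transforms (RADWT) that admit finite filters with an injective low-pass branch are also determined. Finally, the new dictionaries give error bounds for the separate components in multichannel regression, when the sparsity is at most a small multiple of the square root of the Q-factor.
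\end{abstract}

{\bf Keywords} RADWT, rational filter banks, orthonormal wavelets, shift error

2010 MSC: 42C40 \quad 94A12 \quad 62G08

\section{Introduction}

The subject of this paper is the existence of smooth, compactly supported orthonormal wavelet bases with a prescribed Q-factor. A dyadic wavelet covers about an octave, which suits transients. Sustained oscillations, such as speech or EEG sleep spindles, call for narrower bands and hence for a dilation close to one \cite{Sel}.

De Canditiis and De Feis \cite{DD} build a multichannel regression method on two such transforms, with low and high Q-factor. Their theory treats each dictionary as a normalized tight frame with columns of norm one, in which the signal has exactly sparse coefficients. It also assumes a compatibility condition, and it leaves results on the individual components to future work. A normalized tight frame of unit vectors is an orthonormal basis, so these hypotheses point to orthonormal dictionaries. The RADWT they use is instead redundant and band-limited \cite{BSfreq}. Redundant rational transforms were developed in part because Daubechies' construction \cite{Dau} had no rational counterpart \cite{BSover}.

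That gap goes back to 1993 \cite{KV,Blu93,CD}. Iterating a finite filter bank with a non-integer rate never gives the translates of a single scaling function. At best it gives an infinite family of different functions, whose deviation from being translates is called the shift error. Two questions follow. Can an exactly orthonormal finite bank generate arbitrarily smooth functions? How small can its shift error be?

We answer both for every rational dilation. Any smoothness $N$ is attained with filters of length $O(N)$, as in the dyadic case. For a non-integer dilation, the least shift error attainable with length $L$ lies between $e^{-CL}$ and $e^{-cL}$ for large $L$. All constants depend on the dilation.

Section \ref{sec:model} defines the filter banks. Section \ref{sec:constr} outlines the construction and relates it to earlier work. Section \ref{sec:theory} states the theorems, and Section \ref{sec:appl} returns to regression. The proofs are in the Appendix.

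\section{The filter bank model}\label{sec:model}

Fix coprime integers $q>p\ge1$ and put $a=q/p$. Let $h,g:\Z\to\R$ be filters supported in $[-L,L]$. The low-pass and high-pass synthesis operators on $\ell^2=\ell^2(\Z)$ are
\[
(Sx)_n=\sum_k h(pn-qk)\,x_k,\qquad (Tx)_n=\sum_k g\big((q-p)n-qk\big)\,x_k .
\]
The bank is \emph{orthonormal} if $(x,x')\mapsto Sx+Tx'$ is unitary from $\ell^2\oplus\ell^2$ onto $\ell^2$. Denote the unit sequences by $e_k$. For an orthonormal bank, the \emph{discrete wavelets} $S^jTe_k$, with $j\ge0$ and $k\in\Z$, are orthonormal and finitely supported.

Let $H(\theta)=\sum_n h(n)e^{-in\theta}$. The bank has \emph{regularity order} $N$ if $H$ vanishes to order at least $N$ at $2\pi l/q$ for $q\nmid l$ and at $2\pi l/p$ for $p\nmid l$. For $a=2$ this is Daubechies' condition.

Let $Df(t)=a^{1/2}f(at)$ and $Bx=\sum_n x_n\mathbf 1_{[n-1/2,\,n+1/2)}$. When the limits exist in $L^2(\R)$, the scaling functions are
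\begin{equation}\label{eq:cascade}
\varphi_k=\lim_{j\to\infty}D^jBS^je_k .
\end{equation}
They satisfy the two-scale relation
\begin{equation}\label{eq:two}
\varphi_k=\sum_n h(pn-qk)\,D\varphi_n ,
\end{equation}
and the wavelets are $\psi_k=\sum_n g((q-p)n-qk)\,D\varphi_n$. The \emph{shift error} is $\sup_k\|\varphi_k-\varphi_0(\cdot-k)\|_2$.

\section{Construction}\label{sec:constr}

The filter $h$ is encoded by its $q\times p$ polyphase matrix
\[
V_{r,s}(z)=\sum_j h(pr-qs+pqj)\,z^{-j},\qquad 0\le r<q,\quad 0\le s<p .
\]
Since $p$ and $q$ are coprime, every real $q\times p$ Laurent polynomial matrix comes from exactly one filter. In the same way $g$ corresponds to a $q\times(q-p)$ matrix. The bank is orthonormal exactly when the square matrix $U(z)$ formed by these two blocks is unitary on $|z|=1$.

Define the normalized response and the Fourier vectors
\[
m(\xi)=\frac{H(\xi/q)}{\sqrt{pq}},\qquad
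v_l^{(d)}(\omega)=d^{-1/2}\big(e^{i(\omega+2\pi l)r/d}\big)_{0\le r<d}.
\]
For real $\omega$, the vectors $v_l^{(d)}$ with $l$ modulo $d$ form an orthonormal basis of $\C^d$. Substitution gives
\begin{equation}\label{eq:fourier}
v_l^{(q)}(\omega)^*\,V(e^{i\omega})\,v_l^{(p)}(\omega)=m\big((\omega+2\pi l)/p\big),\qquad l\in\Z .
\end{equation}
Thus the right side is the entry of $V$ in position $(l\bmod q,\ l\bmod p)$ in these bases. The columns have norm one exactly when
\begin{equation}\label{eq:nyq}
\sum_{l\bmod q}|m(\xi+2\pi l)|^2=1 .
\end{equation}
Finally, put
\[
b=\frac{2\pi a}{a+1},\qquad \Sigma=\{\xi:\operatorname{dist}(\xi,2\pi q\Z)\ge b\}.
\]
We call $\Sigma$ the stop band. Note that $b+b/a=2\pi$ and $\pi<b<\min(2\pi,a\pi)$.

\subsection{Algorithm}

The bank is obtained in three steps, governed by a large integer $\nu$.
\begin{enumerate}
\item A scalar spectral factorization gives a filter of length $O(\nu)$ whose response is exponentially small on $\Sigma$. It is orthonormal up to an exponentially small error.
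\item Its polyphase matrix is completed to a square matrix and perturbed to have determinant exactly one. A matrix spectral factorization then makes it exactly unitary, and it remains polynomial.
\item Multiplication by $q-1$ polynomial rotations close to the identity creates a regularity order proportional to $\nu$.
\end{enumerate}
Steps 2 and 3 change the filter by exponentially small amounts and multiply its length by constants. The resulting cascade is then a perturbation of a band-limited, translation-invariant one. This comparison yields the smoothness and the shift error together.

\subsection{Connections with literature}

Auscher \cite{Aus} constructed band-limited orthonormal wavelets for rational dilations, and Bownik \cite{Bow} treats rational dilation matrices. These wavelets have infinite support. Finite rational banks were studied by Kova\v cevi\'c and Vetterli \cite{KV}. The loss of translation invariance is shown there and by Cohen and Daubechies \cite{CD}. Theorem \ref{th:lower} is a quantitative form of this obstruction.

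The closest work is Blu's. He introduced the limit functions (\ref{eq:cascade}), linked their shift error to frequency selectivity, and gave a numerical design of orthonormal banks with regularity order one \cite{Blu93,Blu98}. Bayram and Selesnick obtained some low orders by Gr\"obner bases \cite{BSspie}, a numerical method for higher orders \cite{BSdft}, and redundant finite banks with several high-pass channels \cite{BSover}. Further designs by optimization are in \cite{NN,Shi}. We know of no earlier proof, for any non-integer dilation, that exactly orthonormal finite banks reach arbitrary smoothness or arbitrarily small shift error.

Steps 2 and 3 borrow from loop groups. The density of polynomial unitary loops and the factorization used in Step 2 are classical \cite{PS}. Approximation rates for H\"older loops are in \cite{OS}, and the use of a topological argument to impose derivatives on a polynomial loop is due to Lawton \cite{Law}. Approximating one fixed filter of Auscher's type cannot give our length bound. Such a filter vanishes on an interval, so it cannot be approximated at an exponential rate. For this reason our target filter varies with $\nu$.

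\section{Theoretical properties}\label{sec:theory}

{\bf Notations:} we write $\hat f(\xi)=\int f(t)e^{-it\xi}dt$ and $\hat x(\theta)=\sum_n x_ne^{-in\theta}$. The norm $\|\cdot\|_{H^{N+1}}$ is the Sobolev norm with weight $(1+\xi^2)^{N+1}$. It dominates the $L^2$ norm and controls the first $N$ derivatives uniformly.

\begin{theorem}\label{th:main}
Let $q>p\ge1$ be coprime. There is $C=C(p,q)$ such that, for every integer $N\ge1$ and every $\varepsilon\in(0,1)$, some real orthonormal bank with
\[
L\le C\big(N+\log(1/\varepsilon)\big)
\]
has the following properties.
\begin{itemize}
\item[(i)] It has regularity order $N$. The limits (\ref{eq:cascade}) exist and are orthonormal, and $\{D^j\psi_k\}_{j,k\in\Z}$ is an orthonormal basis of $L^2(\R)$.
\item[(ii)] The functions $\varphi_k$ and $\psi_k$ are of class $C^N$ and are supported within distance $2L$ of $k$ and of $pk/(q-p)$, respectively. Each $\psi_k$ has $N$ vanishing moments.
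\item[(iii)] For all $i,k\in\Z$,
\[
\|\varphi_k-\varphi_0(\cdot-k)\|_{H^{N+1}}\le\varepsilon,\qquad
\|\psi_{i+(q-p)k}-\psi_i(\cdot-pk)\|_{H^{N+1}}\le\varepsilon .
\]
\item[(iv)] The energy of $\psi_k$ at frequencies outside $b/a\le|\xi|\le ab$ is at most $\varepsilon^2$. The same holds for $S^jTe_k$ at frequencies $\theta\in[-\pi,\pi]$ outside $ba^{-j-2}\le|\theta|\le ba^{-j}$.
\end{itemize}
\end{theorem}

For $q=p+1$ the basis consists, up to $\varepsilon$, of the dilates and translates of one function. The band in (iv) has Q-factor (centre over width) $(a^2+1)/(2(a^2-1))$, which is then about $p/2$.

The next result shows that the length bound has the right order.

\begin{theorem}\label{th:lower}
Let $q>p\ge2$ be coprime, let $h$ be supported in $[-L,L]$, and let $(\varphi_k)$ be any orthonormal sequence satisfying (\ref{eq:two}). Then
\[
\sup_k\|\varphi_k-\varphi_0(\cdot-k)\|_2\ \ge\ \frac{16^{-L}}{4p^2(2L+1)^{3/2}} .
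\]
\end{theorem}

Counting the zeros of $H$ shows that regularity order $N$ requires $2L\ge N(p+q-2)$. Hence, for each non-integer rational dilation, the shortest orthonormal bank with regularity order $N$ and shift error at most $\varepsilon$ has
\[
L\asymp N+\log(1/\varepsilon).
\]

The RADWT with parameters $(p,q,s)$ uses the low-pass branch $S$ and a high-pass branch $(Gx)_n=\sum_kg(n-sk)x_k$, subject to $SS^*+GG^*=I$ \cite{BSfreq}.

\begin{theorem}\label{th:radwt}
Let $q>p\ge1$ be coprime and $s\ge1$. There are finite filters $h,g$ with $SS^*+GG^*=I$ and $S$ injective if and only if $(p,q,s)=(q-1,q,q)$. Every such bank is orthonormal.
\end{theorem}

In particular, the triplet $(8,9,3)$ used in \cite{DD} has no such realization, whereas $(8,9,9)$ has realizations of every smoothness.

\section{Application to multichannel regression}\label{sec:appl}

Consider the model of \cite{DD},
\[
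y^{(k)}=c+u^{(k)}+\sigma z^{(k)},\qquad c=\Psi\alpha,\quad u^{(k)}=\Phi\beta^{(k)},\qquad k=1,\dots,K,
\]
with independent standard Gaussian vectors $z^{(k)}\in\R^n$. Apply Theorem \ref{th:main} with $\varepsilon=1/(4\sqrt p)$ to the dilations $2$ and $(p+1)/p$. Let the columns of $\Psi$ and $\Phi$ be the respective discrete wavelets supported in $\{1,\dots,n\}$. Then $\Psi^t\Psi=I$ and $\Phi^t\Phi=I$, so $\alpha=\Psi^tc$ and $\beta^{(k)}=\Phi^tu^{(k)}$, as \cite{DD} requires.

Write $\beta_j=(\beta_j^{(k)})_{k\le K}$, and let $(\hat\alpha,\hat\beta)$ minimize
\[
\sum_k\|y^{(k)}-\Psi\alpha-\Phi\beta^{(k)}\|_2^2+2\lambda\,\Omega(\alpha,\beta),\qquad
\Omega(\alpha,\beta)=\sqrt K\|\alpha\|_1+\sum_j\|\beta_j\|_2 .
\]
This is the group Lasso of \cite{DD} with different group weights. Put $\hat c=\Psi\hat\alpha$ and $\hat u^{(k)}=\Phi\hat\beta^{(k)}$.

\begin{corollary}\label{cor}
Suppose that the total number $s_0$ of nonzero $\alpha_j$ and nonzero $\beta_j$ is at most $\sqrt p/48$. Let $x>0$ and $\lambda=2\sigma\big(\sqrt K+\sqrt{2(x+\log 2n)}\big)$. With probability at least $1-e^{-x}$,
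\[
\|\hat c-c\|_2^2+\frac1K\sum_k\|\hat u^{(k)}-u^{(k)}\|_2^2\le\frac{36\lambda^2s_0}{K}.
\]
\end{corollary}

The bound concerns each component and assumes no compatibility condition, but it is informative only for large Q-factors. Once Theorem \ref{th:main} is available, it follows from the usual coherence argument \cite{DH,LPGT}.

\section{Conclusions}

Finite filters, exact orthonormality, arbitrary smoothness and a tunable Q-factor can be had together. The price of a non-integer dilation is a shift error that is exponentially small in the filter length, and no faster decay is possible. The proof establishes existence and gives no closed formula for the filters. We have not optimized $C(p,q)$. Its true dependence on $p$ and $q$, and the design of short filters for practical use, remain open.

\section*{Appendix}

The letters $C,c$ denote positive constants depending only on $p,q$. For a real Laurent polynomial matrix we write $P^*(z)=P(1/z)^t$, which is the adjoint on the unit circle. We use three published results.

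\begin{itemize}
\item[(F1)] \emph{Spectral factorization} \cite{ESL}. Let $P$ be a $d\times d$ Laurent polynomial matrix of degree at most $n$, nonnegative and of rank $r$ almost everywhere on the circle. Then $P=AA^*$ on the circle for a $d\times r$ polynomial matrix $A$ of degree at most $n$ and of rank $r$ in the open disc. This $A$ is unique up to a constant unitary right factor.

If $P$ has real coefficients, uniqueness makes $A(0)A(0)^*$ real. Choosing $A(0)$ real then makes $A$ real.

\item[(F2)] \emph{Skoda's division theorem} \cite[Th\'eor\`eme 1]{Sko}, in one variable with $\alpha=2$. Let $f=(f_1,\dots,f_q)$, $q\ge2$, be holomorphic and let $\chi$ be subharmonic on a plane domain. If $\int|f|^{-6}e^{-\chi}<\infty$, there is a holomorphic $x$ with $\sum f_ix_i=1$ and
\[
\int|x|^2|f|^{-4}e^{-\chi}\le2\int|f|^{-6}e^{-\chi}.
\]

\item[(F3)] \emph{Integer dilations} \cite{Hel}. For $q\ge2$ and $M\ge1$ there is a real orthonormal $q$-band bank, with filters of length at most $qM$, whose $q-1$ high-pass filters have $M$ vanishing moments. Its polyphase matrix $Z$ is unitary on the circle and has degree at most $M$. All entries of $Z^*(e^{i\omega})v_0^{(q)}(\omega)$ except the first are $O(\omega^M)$.
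\end{itemize}

In Propositions \ref{p1}--\ref{p3}, a Laurent polynomial is \emph{short} if its coefficients are real and its exponents lie in $[-C\nu,C\nu]$. A quantity is \emph{small} if it is at most $e^{-c\nu}$ for all large $\nu$. For a Laurent polynomial, this refers to its supremum on the circle.

\begin{proposition}\label{p1}
There is a filter with short polyphase matrix $V$ such that $V^*V-I$ is small and $m$ is small on $\Sigma$.
\end{proposition}

\begin{proof}
On $\R/2\pi\Z$, convolve $pq\,\mathbf 1_{[-\pi/q,\pi/q]}$ with the probability density proportional to $\cos^{2\nu}(\theta/2)$. The result is an even nonnegative trigonometric polynomial of degree at most $\nu$, so it equals $|H|^2$ for a real filter. Identity (\ref{eq:nyq}) holds by construction. Since $b>\pi$, the response $m$ is small on $\Sigma$.

In the matrix (\ref{eq:fourier}), replace by zero the entries whose argument lies in $\Sigma$. Arguments in one row differ by multiples of $2\pi a>2b$, so at most one entry survives in each row. The columns are now orthogonal. By (\ref{eq:nyq}) their norms differ from one by small amounts.
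\end{proof}

\begin{proposition}\label{p2}
Let $V$ be a short $q\times p$ matrix with $V^*V-I$ small. There is a short $q\times q$ matrix $U$, unitary on the circle, whose first $p$ columns differ from $V$ by a small amount.
\end{proposition}

\begin{proof}
\emph{Completion.} On the circle, the short matrix
\[
\det(V^*V)\,I-V\operatorname{adj}(V^*V)V^*
\]
is $\det(V^*V)$ times the projection onto the orthogonal complement of the range of $V$. By (F1) it equals $V_1V_1^*$ for a short $q\times(q-p)$ matrix $V_1$. Thus $V^*V_1=0$ and $V_1^*V_1=\det(V^*V)I$.

Let $d=\det[V,V_1]$ and multiply the last column by $d^*$. Write the result as $[Y_0,y]$, where $y$ is the last column. This matrix is short and unitary up to a small error. Its determinant is $dd^*$, which differs from $1$ by a small amount.

\emph{Full rank away from the circle.} Put $\rho(z)=\max(|z|,1/|z|)$, $\delta=e^{-\nu}$ and
\[
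Y(z)=Y_0(z)+\delta(R_0+zR_1),
\]
where $R_0,R_1$ are independent real standard Gaussian $q\times(q-1)$ matrices. Let $\varsigma(z)$ be the least singular value of $Y(z)$. We claim that some realization with $\|R_0\|,\|R_1\|\le C$ satisfies
\begin{equation}\label{eq:sing}
\varsigma(z)\ge(2\rho(z))^{-C\nu}\qquad\text{for all }z\ne0 .
\end{equation}

Fix a non-real $z$. If $\varsigma(z)\le t$, some column is within $\sqrt q\,t$ of the span of the other $q-2$. Condition on those columns, and take a $2\times q$ complex matrix $\Pi$ with orthonormal rows that annihilates them. The random part of the remaining column is $\delta(r_0+zr_1)$, with $r_0,r_1$ real standard Gaussian vectors. We bound in two ways the probability that its image under $\Pi$ falls in a given ball of radius $\sqrt q\,t$.

First, let $P:\R^q\to\C^2=\R^4$ be the restriction of $\Pi$, and let $J$ be multiplication by $i$. Then $PP^t+JPP^tJ^t=I_4$, so two eigenvalues of $PP^t$ are at least $1/2$. Conditioning also on $r_1$ gives the bound $C(t/\delta)^2$.

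Second, the entries of $r_0+zr_1$ are independent planar Gaussians whose covariance has least eigenvalue at least $(\operatorname{Im}z)^2/(1+|z|^2)$. This gives the bound $C\big(t\rho/(\delta|\operatorname{Im}z|)\big)^4$.

The geometric mean of the two bounds with weights $7/8$ and $1/8$ yields
\[
\mathbb P(\varsigma(z)\le t)\le C(t/\delta)^{9/4}\big(\rho/|\operatorname{Im}z|\big)^{1/2}.
\]
Hence $\mathbb E\,\varsigma(z)^{-17/8}\le C\delta^{-17/8}(\rho/|\operatorname{Im}z|)^{1/2}$. By Fubini's theorem and Markov's inequality, we can fix $R_0,R_1$ of norm at most $C$ with
\begin{equation}\label{eq:int}
\int_{\C}\varsigma^{-17/8}\rho^{-4}\le C\delta^{-17/8}.
\end{equation}

Suppose $\varsigma(z_0)\le1$ and write $\rho_0=\rho(z_0)$. Since $Y$ is short and bounded on the circle, $\varsigma$ is Lipschitz on $|z-z_0|\le1/(2\rho_0)$ with constant $\Lambda=(2\rho_0)^{C\nu}$. Therefore $\varsigma\le2\varsigma(z_0)$ on the disc of radius $\varsigma(z_0)/\Lambda$ about $z_0$. Restricting (\ref{eq:int}) to this disc gives
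\[
\varsigma(z_0)^{-1/8}\le C\delta^{-17/8}\Lambda^2\rho_0^4 .
\]
The case $\varsigma(z_0)=0$ is excluded because the integral would diverge. This proves (\ref{eq:sing}).

\emph{Determinant one.} Let $f$ be the cofactor vector of $Y$, so that $\det[Y,x]=\sum f_ix_i$. Its norm is the product of the singular values of $Y$. By (\ref{eq:sing}),
\[
(2\rho)^{-C\nu}\le|f|\le(2\rho)^{C\nu}.
\]
Apply (F2) on $\C\setminus\{0\}$ with the subharmonic weight $\chi=C'\nu\log\rho$, where $C'$ is a large constant. With the mean value inequality, this gives a holomorphic $x$ such that $\sum f_ix_i=1$ and $|x|\le(2\rho)^{C\nu}$. The growth bound makes $x$ a Laurent polynomial of degree at most $C\nu$. Taking real parts of its coefficients, we may assume that $x$ is short and at most $e^{C\nu}$ on the circle.

The polynomial $u=1-\det[Y,y]$ is short and small. Choose a constant integer $k$ so large that $u^kx$ is small, and set
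\[
y'=(1+u+\dots+u^{k-1})\,y+u^kx,\qquad \Gamma=[Y,y'] .
\]
Then $\Gamma$ is short, $\Gamma-[Y_0,y]$ is small, and $\det\Gamma=(1-u^k)+u^k=1$.

\emph{Exact unitarity.} By (F1) applied to the transpose, $\Gamma^*\Gamma=A^*A$ for a short polynomial matrix $A$ that is invertible in the disc. We normalize $A(0)$ to be positive definite. The polynomial $\det A$ has no zeros in the disc and has modulus one on the circle, so it is constant. Hence $A^{-1}$ is a short polynomial, and $U=\Gamma A^{-1}$ is short and unitary on the circle.

On the circle, $\|A\|$ and $\|A^{-1}\|$ are at most $1+\eta$ with $\eta$ small. By the maximum principle the same holds at $0$, so $A(0)-I$ is small. By Parseval's identity, the squared Frobenius norms of the other coefficients of $A$ sum to at most $q(1+\eta)^2-q(1+\eta)^{-2}$. There are $O(\nu)$ of them. Therefore $A-I$ is small, and so is $U-\Gamma$.
\end{proof}

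Let $w$ be the $2\pi$-periodic function with
\[
w(\theta)=|\theta|/b\quad\text{if }|\theta|\le b/a,\qquad w(\theta)=1\quad\text{if }b/a<|\theta|\le\pi .
\]
Then $\operatorname{dist}(\xi,2\pi\Z)/b\le w(\xi)\le1$. Since $b+b/a=2\pi$, we also have
\begin{equation}\label{eq:w}
w(\xi/a)\le w(\xi)/a\qquad\text{for }|\xi|<b .
\end{equation}

\begin{proposition}\label{p3}
There is $\kappa=\kappa(p,q)>0$ with the following property. For all large $\nu$, some orthonormal bank with $L\le C\nu$ has $m(0)=1$, has regularity order $M=\lfloor\kappa\nu\rfloor$, and satisfies $|m|\le e^{-c\nu}w^M$ on $\Sigma$.
\end{proposition}

\begin{proof}
Start from the matrix $U$ given by Propositions \ref{p1} and \ref{p2}. Let $V$ now denote its first $p$ columns. By (\ref{eq:fourier}), the corresponding $m$ is small on $\Sigma$.

The constants below do not depend on $\kappa\in(0,1]$. Call a number \emph{moderate} if it is at most $\exp(C\kappa\log(e/\kappa)\nu)$. If $\kappa$ is small enough, $e^{-c\nu}$ times a bounded number of moderate factors is at most $e^{-c\nu/2}$.

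\emph{Three facts on Taylor coefficients.} A \emph{jet} is a power series $f=\sum f_j\omega^j$ modulo $\omega^M$. We give it the submultiplicative norm $\|f\|_*=\sum_{j<M}|f_j|$. Let $f$ be entire, of exponential type at most $C\nu$, and bounded by $1$ on $\R$.
\begin{itemize}
\item[(a)] The norm $\|f\|_*$ is moderate. Indeed, Bernstein's inequality gives $\|f\|_*\le\sum_{j<M}(C\nu)^j/j!\le(eC\nu/M)^M$.
\item[(b)] If also $|f|\le e^{-c\nu}$ on a fixed interval $[-r_0,r_0]$, then $|f|\le e^{-c\nu/4}$ on a fixed disc $|\omega|\le r\le1$. Hence $\|f\|_*\le(2/r)^Me^{-c\nu/4}$. Indeed, the interval has harmonic measure at least $1/2$ in each half-plane when seen from $|\omega|\le r_0$. There, $\log|f(\omega)|\le C\nu|\operatorname{Im}\omega|-c\nu/2$.
\item[(c)] Any jet $f$ that is a real series in $i\omega$ is the jet of a unique real polynomial in $z=e^{i\omega}$ of degree less than $M$. This polynomial is at most $4^M\|f\|_*$ on the circle. To see this, substitute $i\omega=\log z$ in $\sum_{j<M}f_j\omega^j$, apply Cauchy's estimates on $|z-1|\le1/2$, and truncate the expansion in $z-1$.
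\end{itemize}

\emph{The rotations.} Take $Z$ from (F3) and put
\[
(y_1,\dots,y_q)^t=Z^*(e^{i\omega})\,V(e^{i\omega})\,v_0^{(p)}(\omega).
\]
The $y_j$ are real series in $i\omega$, of exponential type at most $C\nu$, and $\sum_jy_j(\omega)y_j(-\omega)=1$. By (\ref{eq:fourier}), the vector $Vv_0^{(p)}-m(\omega/p)v_0^{(q)}$ is small for real $|\omega|\le b/a$. By (F3) and (b), $\|y_j\|_*$ is therefore small for $j\ge2$. Consequently $y_1(\omega)y_1(-\omega)-1$ has small jet norm, and (a) shows that $\|1/y_1\|_*$ is moderate.

Fix $j\ge2$. Let $\mathcal P$ be the compact convex set of real polynomials $P$ of degree less than $M$ with $|P|\le1/2$ on the circle. For $P\in\mathcal P$, let $A_P$ be the spectral factor with
\[
|A_P|^2=1-|P|^2,\qquad A_P(0)>0 .
\]
It depends continuously on $P$, by the integral formula for outer functions. Map $P$ to the polynomial in (c) whose jet is $A_Py_j/y_1$. By (a) and (c) the image is small, so this is a continuous map of $\mathcal P$ into itself. Brouwer's theorem gives a small $P$ with
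\[
A_Py_j-Py_1=O(\omega^M).
\]
Moreover $A_P(0)\ge(1-\|P\|_\infty^2)^{1/2}$, so the mean of $|A_P-1|^2$ on the circle is at most $2\|P\|_\infty^2$. As $A_P$ is short, $A_P-1$ is small.

Let $G_j$ act on the coordinates $1$ and $j$ by
\[
\begin{pmatrix}A_P^*&P^*\\-P&A_P\end{pmatrix}
\]
and fix the others. It is unitary on the circle, and $G_j-I$ is small. It annihilates the jet of $y_j$ and alters no other coordinate except $y_1$. We repeat the argument for $j=2,\dots,q$, each time with the updated vector, and then replace $U$ by $ZG_q\cdots G_2Z^*U$.

\emph{Conclusion.} The new matrix is short and unitary, and its response is still small on $\Sigma$. Modulo $\omega^M$, both $Z^*Vv_0^{(p)}$ and $Z^*v_0^{(q)}$ are now invertible multiples of the first coordinate vector. So $Vv_0^{(p)}$ is a multiple of $v_0^{(q)}$ modulo $\omega^M$. By (\ref{eq:fourier}), $m$ vanishes to order $M$ at $2\pi l$ whenever $q\nmid l$.

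By (\ref{eq:nyq}), $m(0)=\pm1$, and we change the sign of $h$ if necessary. In (\ref{eq:fourier}), column $0$ is orthogonal to the other columns, so the other entries of row $0$ are $O(\omega^M)$. These entries are $m(\omega/p+2\pi al)$ with $p\nmid l$. This gives regularity order $M$.

Finally, apply (b) and the Schwarz lemma at each point $2\pi l$ with $q\nmid l$. For $|\xi-2\pi l|\le r$ we obtain $|m(\xi)|\le e^{-c\nu}(|\xi-2\pi l|/r)^M$. Elsewhere on $\Sigma$ we have $w\ge r/b$. Thus $|m|\le e^{-c\nu}(b/r)^Mw^M$ on $\Sigma$, and $(b/r)^M$ is moderate. It remains to fix $\kappa$ small enough.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
Put $M=N+2$ and $\eta=\varepsilon C_1^{-N}$, where $C_1=C_1(p,q)$ is large. Since $w\le1$, Proposition \ref{p3} gives an orthonormal bank with $L\le C(N+\log(1/\varepsilon))$, regularity order $M$, $m(0)=1$ and
\[
|m|\le\eta\,w^M\quad\text{on }\Sigma .
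\]

\emph{A contraction.} In the frequency domain,
\[
\widehat{Sx}(\theta)=a^{1/2}\sum_{l\bmod p}(m\hat x)\big(a(\theta+2\pi l)\big).
\]
If $m$ is replaced here by a bounded $2\pi q$-periodic function $\mu$, the Cauchy--Schwarz inequality shows that the resulting operator has norm at most $q\|\mu\|_\infty$. Split $S=S_0+E$, where $E$ corresponds to $m\mathbf 1_\Sigma$. Since $b<a\pi$,
\begin{equation}\label{eq:S0}
\widehat{S_0x}(\theta)=a^{1/2}m(a\theta)\,\hat x(a\theta)\,\mathbf 1_{|a\theta|<b},\qquad|\theta|\le\pi .
\end{equation}
Let $W$ be the Fourier multiplier $w^M$. From (\ref{eq:nyq}), (\ref{eq:w}) and (\ref{eq:S0}) we get $\|S_0\|\le1$ and $\|WS_0x\|\le a^{-M}\|Wx\|$. The stop band estimate gives $\|Ex\|\le q\eta\|Wx\|$. Hence
\begin{equation}\label{eq:contr}
\|WS^jx\|\le\gamma^j\|Wx\|,\qquad\gamma=a^{-M}+q\eta .
\end{equation}
For large $C_1$ we have $a^{N+1}\gamma\le(a+1)/(2a)<1$.

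\emph{The translation-invariant model.} Define
\[
\hat\varphi(\xi)=\mathbf 1_{|\xi|<b}\prod_{j\ge0}m(a^{-j}\xi),\qquad F_0x=\sum_kx_k\,\varphi(\cdot-k).
\]
The product is analytic and equals $1$ at the origin, and $\|F_0\|\le1$ by (\ref{eq:nyq}). The function $\widehat{S_0x}$ vanishes for $b/a<|\theta|<2\pi-b/a=b$. So (\ref{eq:S0}) gives $DF_0S_0=F_0$, and therefore
\[
D^{j+1}F_0S^{j+1}x-D^jF_0S^jx=D^{j+1}F_0ES^jx .
\]
The right side has norm at most $q\eta\gamma^j\|Wx\|$ and spectrum in $|\xi|\le ba^{j+1}$. Summing over $j$, we find that $F=\lim_jD^jF_0S^j$ exists, that $F=DFS$, and that
\begin{equation}\label{eq:close}
\|(F-F_0)x\|_{H^{N+1}}\le q\eta\sum_{j\ge0}(2ba^{j+1})^{N+1}\gamma^j\|Wx\|\le C^N\eta\,\|Wx\| .
\end{equation}

\emph{Convergence and support.} The squared modulus of the Fourier transform of $\varphi-\mathbf 1_{[-1/2,1/2)}$ has a $2\pi$-periodization that is bounded and is $O(\theta^2)$ near $0$. H\"older's inequality then gives
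\[
\|(F_0-B)x\|\le C_h\|Wx\|^{1/M}\|x\|^{1-1/M},
\]
with $C_h$ depending on the filter. By (\ref{eq:contr}), $D^jBS^j\to F$ in operator norm. Thus $F$ is an isometry, $\varphi_k=Fe_k$ and $\psi_k=DFTe_k$.

The sequence $S^je_k$ is supported where $|n-a^jk|\le(L/p)(a^j-1)/(a-1)$. So $\varphi_k$ is supported within $L/(q-p)$ of $k$, and the support bound for $\psi_k$ follows from its definition.

\emph{Smoothness and shift error.} The range of $F_0$ is band-limited. By (\ref{eq:close}), all the $\varphi_k$ and $\psi_k$ lie in a bounded subset of $H^{N+1}\subset C^N$. Moreover $F_0e_k=\varphi(\cdot-k)$, and $DF_0Te_{i+(q-p)k}$ is the translate of $DF_0Te_i$ by $pk$. So (\ref{eq:close}) proves (iii) when $C_1$ is large.

\emph{The basis property.} Let $\mathcal V_j=D^jF(\ell^2)$. Since $F=DFS$ and the bank is orthonormal, $\mathcal V_0\subset\mathcal V_1$ and $(\psi_k)$ is an orthonormal basis of $\mathcal V_1\ominus\mathcal V_0$.

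For $f\in L^1\cap L^2$, the projection of $f$ onto $\mathcal V_j$ has squared norm at most $a^j\|f\|_1^2\sup_t\sum_k\varphi_k(t)^2$. This tends to zero as $j\to-\infty$, so $\bigcap_j\mathcal V_j=\{0\}$.

Now let $f$ have compact spectrum. For large $j$, define $x_j$ by $\hat x_j=\widehat{D^{-j}f}$ on $[-\pi,\pi]$. Then $D^jF_0x_j$ has Fourier transform $\hat\varphi(a^{-j}\xi)\hat f(\xi)$, so it tends to $f$. Also $\|Wx_j\|\to0$, so $D^jFx_j\to f$ by (\ref{eq:close}). Hence $\bigcup_j\mathcal V_j$ is dense, which completes (i).

\emph{Moments.} Let $x$ have spectrum in $[-t,t]$ with $t<b/a$. Since $\psi_k\perp Fx$, inequality (\ref{eq:close}) gives $|\langle\psi_k,F_0x\rangle|=O(t^M)\|x\|$. Therefore
\[
\int_{-t}^t|\hat\psi_k\hat\varphi|^2=O(t^{2M}).
\]
The entire function $\hat\psi_k$ must then vanish to order at least $M$ at the origin. This completes (ii).

\emph{Frequency bands.} Let $y$ be the part of $Te_k$ with frequencies $|\theta|<b/a^2$. On $|\xi|\le b/a$ we have $|m|^2\ge1-q\eta^2\ge1/4$, by (\ref{eq:nyq}). By (\ref{eq:S0}), $y=S_0x$ for some $x$ with $\|x\|\le2\|y\|$. As $Te_k\perp Sx$,
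\[
\|y\|^2=|\langle Te_k,Ex\rangle|\le2q\eta\|y\| .
\]
So $\|y\|\le2q\eta$. The function $DF_0(Te_k-y)$ has spectrum in $b/a\le|\xi|\le ab$ and is within $C^N\eta$ of $\psi_k$.

Likewise, $S_0^j(Te_k-y)$ has spectrum in $ba^{-j-2}\le|\theta|\le ba^{-j}$, and
\[
\|S^j-S_0^j\|\le\sum_{i<j}\|ES^i\|\le\frac{q\eta}{1-\gamma}.
\]
For large $C_1$ these bounds prove (iv).
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:lower}]
Let $\eta$ be the shift error, $\ell=2L+1$ and $s_k=Se_k$. Orthonormality and (\ref{eq:two}) give $\|s_k\|_2=1$. Hence $\|s_k\|_1\le\sqrt\ell$ and $\|h\|_2^2=p$. Put
\[
r_{k,k'}(n)=\sum_js_k(j)\,s_{k'}(j+n)=\Big\langle\sum_js_k(j)D\varphi_{j+n},\ \varphi_{k'}\Big\rangle .
\]
Replacing $\varphi_{j+n}$ by $\varphi_j(\cdot-n)$ changes this by at most $2\sqrt\ell\,\eta$, and turns the first argument into $\varphi_k(\cdot-n/a)$. Therefore
\[
\big|r_{k,k'}(n)-\langle\varphi_0(\cdot-k+k'-n/a),\varphi_0\rangle\big|\le4\sqrt\ell\,\eta .
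\]
The inner product depends on $k,k'$ only through $k-k'$, so $|r_{k+1,k'+1}(n)-r_{k,k'}(n)|\le8\sqrt\ell\,\eta$.

Define
\[
P_k(\theta)=\sum_nh(pn-qk)\,e^{-i(pn-qk)\theta},
\]
which is $p$-periodic in $k$. Then $P_k\overline{P_{k'}}=e^{iq(k-k')\theta}\sum_nr_{k,k'}(n)e^{ipn\theta}$. Each $r_{k,k'}$ has at most $\ell$ nonzero values, because $p\ge2$. Consequently
\begin{equation}\label{eq:PP}
|P_{k+1}\overline{P_{k'+1}}-P_k\overline{P_{k'}}|\le16\,\ell^{3/2}\eta .
\end{equation}
With $\zeta=e^{2\pi iq/p}$ we have
\[
X(\theta):=H(\theta+2\pi/p)\,\overline{H(\theta)}=\sum_{k,k'\bmod p}\zeta^kP_k(\theta)\overline{P_{k'}(\theta)} .
\]
Shifting both indices and using (\ref{eq:PP}) gives $|1-\zeta|\,|X|\le16p^2\ell^{3/2}\eta$. Since $|1-\zeta|\ge4/p$, we obtain $|X|\le4p^3\ell^{3/2}\eta$.

On the other hand, let $\mathcal M$ be the geometric mean of $|H|$ over a period, that is, its Mahler measure. Factoring $H$ into at most $2L$ linear factors shows that $\|h\|_1\le4^L\mathcal M$. The geometric mean of $|X|$ is $\mathcal M^2$, so
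\[
\sup|X|\ge\mathcal M^2\ge16^{-L}\|h\|_1^2\ge16^{-L}p .
\]
Comparing the two bounds proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:radwt}]
Existence for $(q-1,q,q)$ follows from Theorem \ref{th:main}. Conversely, suppose that such filters exist. Since $p<q$, the operator $S^*$ has a nonzero kernel, on which $GG^*$ is the identity. So $G^*G$ has the eigenvalue $1$.

But $G^*G$ is the Fourier multiplier by a trigonometric polynomial. This polynomial equals $1$ on a set of positive measure, hence everywhere. Thus $GG^*$ and $SS^*$ are complementary projections. An injective partial isometry is an isometry, so $S^*S=I$.

Averaging the diagonal of $SS^*+GG^*=I$ over a period gives $p/q+1/s=1$, that is, $s(q-p)=q$. Since $q-p$ and $q$ are coprime, $q-p=1$ and $s=q$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
A dyadic discrete wavelet $\psi=S^iTe_k$ is orthogonal to its translates by nonzero multiples of $2^{i+1}$. Hence $|\hat\psi|^2\le2^{i+1}$, which is at most $8\pi/(3|\theta|)$ on its band in Theorem \ref{th:main}(iv). The band of a column of $\Phi$ has edge ratio $(1+1/p)^2$. On the intersection of the two bands, the energy of $\psi$ is therefore at most $(16/3)\log(1+1/p)$. Every entry of $\Psi^t\Phi$ thus has modulus at most
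\[
\mu=\sqrt{16/(3p)}+2\varepsilon\le3/\sqrt p .
\]

Let $\Delta=(\hat\alpha-\alpha,\hat\beta-\beta)$. Let $\Delta_0$ and $\Delta_1$ be its parts on the active and inactive groups, and let $X\Delta$ be the error in the stacked fitted signals. Put
\[
R^2=K\|\hat c-c\|_2^2+\sum_k\|\hat u^{(k)}-u^{(k)}\|_2^2 .
\]
Orthonormality of the columns gives $\Omega(\Delta_0)\le\sqrt{s_0}\,R$ and $\|X\Delta\|_2^2\ge R^2-\mu\,\Omega(\Delta)^2/2$.

There are at most $2n$ groups. By Gaussian concentration and a union bound, with probability at least $1-e^{-x}$ the inner product of the noise with $X\Delta$ is at most $\lambda\Omega(\Delta)/2$. On this event, minimality of the estimator gives
\[
\|X\Delta\|_2^2+\lambda\Omega(\Delta_1)\le3\lambda\Omega(\Delta_0).
\]
Hence $\Omega(\Delta)\le4\sqrt{s_0}\,R$ and $(1-8\mu s_0)R^2\le3\lambda\sqrt{s_0}\,R$. Since $8\mu s_0\le1/2$, we conclude that $R^2\le36\lambda^2s_0$.
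\end{proof}

\end{document}
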